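# Stability of Convexity with Respect to min-Type Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\kappa(n,k)$ be the least constant such that every proper lower semicontinuous $\varepsilon$-convex function on $\mathbb R^n$ exceeds by at most $\kappa(n,k)\varepsilon$ the upper envelope of its minorants of the form "minimum of $k$ linear functions plus a constant". For $k=1$ this is the classical Hyers–Ulam problem, and the answer is $\log_2 n+O(1)$. We prove that a proportional number of linear functions asymptotically halves the constant: $\kappa(n,k)=\frac12\log_2 n+O(\ln\ln n)$ for $n/\ln n\le k\le n-n/\ln n$. We also prove that $\kappa(n,k)=O(\ln\ln n)$ for $n-k\le n^{1/11}$, and that $\kappa(n,k)\le 68$ for $n-k\le n^{c/\ln\ln n}$, where $c>0$ is an absolute constant. The last two estimates rest on a theorem about almost symmetric sections of convex bodies.

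**Key words:** *abstract convexity, min-type functions, Hyers–Ulam stability, almost symmetric sections*

**Mathematics Subject Classification:** *49J52, 39B82, 52A23*

## 1 Introduction

Abstract convex analysis replaces affine minorants by other elementary functions. A basic example, developed by Rubinov [18], is the set $\mathcal H_k$ of the functions

$$h(x)=\min_{1\le i\le k}\langle l^i,x\rangle+b,\qquad x\in\mathbb R^n .$$

Their upper envelopes are called $\mathcal H_k$-convex. For $k=1$ these are the closed convex functions, and the case $k\ge n+1$ is treated in [18]. The intermediate values are studied in [7], [9] and [19].

Ginchev [9] showed how convexity at a point along one subspace of dimension $n+1-k$ produces minorants from $\mathcal H_k$. His criterion does not say how to find the subspace, nor how much is gained by choosing it well. It therefore leaves open a quantitative question: how much better than one linear function are $k$ of them?

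We study this question for approximately convex functions. A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *$\varepsilon$-convex*, where $\varepsilon>0$, if

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\varepsilon\qquad (x,y\in\operatorname{dom}f,\ 0\le\lambda\le1).$$

Put $\operatorname{co}_kf=\sup\{h\in\mathcal H_k\mid h\le f\}$. Let $\kappa(n,k)$ be the least constant for which

$$f\le \operatorname{co}_kf+\kappa(n,k)\,\varepsilon$$

holds for all proper lower semicontinuous (lsc) $\varepsilon$-convex functions on $\mathbb R^n$. Neither calmness nor boundedness of the domain is assumed.

Hyers and Ulam [12] proved that $\kappa(n,1)$ is finite. Its order is $\log_2n+O(1)$, see Cholewa [6] and Dilworth, Howard, Roberts [8]. Applying this on an arbitrary subspace and then using Ginchev's construction gives $\kappa(n,k)\le\log_2(n+2-k)+O(1)$. We know of no better earlier bound. Theorems 3.1 and 4.4 give the following values.

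| Range of $k$ | Bound from an arbitrary subspace | $\kappa(n,k)$ |
|---|---|---|
| $k=n^{o(1)}$ | $\sim\log_2n$ | $\sim\log_2n$ |
| $n/\ln n\le k\le n-n/\ln n$ | $\sim\log_2n$ | $\frac12\log_2n+O(\ln\ln n)$ |
| $n-k\le n^{1/11}$ | up to about $\frac1{11}\log_2n$ | $O(\ln\ln n)$ |
| $n-k\le n^{c/\ln\ln n}$ | unbounded | at most $68$ |

Section 2 reduces the problem to the choice of a subspace. Section 3 proves the first two rows of the table. Section 4 proves the last two. It shows along the way that, for large $n$, every convex body $K\subset\mathbb R^n$ with $0$ in its interior has a section $K\cap E$ of dimension at least $n^{c/\ln\ln n}$ with $-(K\cap E)\subset3K$. Section 5 shows that for the exact Jensen inequality the choice of the subspace gains nothing, and lists what remains open.

Several ideas are borrowed. The lower estimate adapts the random polytopes of Gluskin, Litvak and Tomczak-Jaegermann [10], which have no almost symmetric projections of rank much larger than $\sqrt{n\ln n}$. Shortening convex combinations by balancing signs is a known method, see [17]. Section 4 uses random blocks as in Amir, Milman [2] and Gowers [11], random selection as in Talagrand [20], and the blocking argument of James [13].

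The closest results to those of Section 4 concern normed spaces. Alon and Milman [1] find an almost Euclidean or almost cubical subspace of dimension $\exp(c\sqrt{\ln n})$. The papers [2] and [11] find almost symmetric basic sequences of polynomial length, assuming that random sums grow polynomially. Propositions 4.1 and 4.2 allow us to work without a growth assumption.

## 2 Preliminaries

In estimates of $\kappa(n,k)$ we assume $n\ge3$ and $1\le k\le n$. By scaling we take $\varepsilon=1$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and $\Delta_d=\lceil\log_2(d+1)\rceil$.

Repeatedly splitting a convex combination into halves shows that a 1-convex function satisfies

$$f\Big(\sum_{i=1}^m\lambda_iy_i\Big)\le\sum_{i=1}^m\lambda_if(y_i)+\lceil\log_2m\rceil. \tag{2.1}$$

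We use the following form of the separation theorem.

**(S)** *Let $f$ be finite on a finite-dimensional space $E$. If $\sum\lambda_if(y_i)\ge\beta$ for all convex combinations $\sum\lambda_iy_i=x^0$, then $f$ has an affine minorant with value $\beta$ at $x^0$.*

Indeed, $\operatorname{conv}f$ is then a finite convex function, so it has a subgradient at $x^0$. By Carathéodory's theorem it is enough to test combinations of $\dim E+1$ points (see [9, Proposition 3.2]). For a 1-convex function one can therefore take $\beta=f(x^0)-\Delta_{\dim E}$.

Call $f:\mathbb R^n\to\mathbb R$ *normalized* if it is continuous and 1-convex, $f(0)=0$, $f\ge-\Delta_n$, and $f(x)\to+\infty$ as $|x|\to\infty$. Let $\gamma(n,d)$ be the infimum of the numbers $\gamma$ with the following property: for every normalized $f$ there are a $d$-dimensional subspace $E$ and a linear function $\ell$ with $f\ge\ell-\gamma$ on $E$. Clearly $\gamma(n,d)$ is nondecreasing in $d$, and $\gamma(n,d)\le\Delta_d$.

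**Proposition 2.1.** *We have $\kappa(n,k)\le\gamma(n-1,n-k)+1$.*

*Proof.* Let $f$ be proper, lsc and 1-convex. By (2.1) and lower semicontinuity, $f-\Delta_n\le\operatorname{cl}\operatorname{conv}f\le f$. Hence $f$ has an affine minorant. For large $M$ the functions $\inf_y(f(y)+M|x-y|)$ are then finite, Lipschitz and 1-convex, and they increase to $f$ as $M\to\infty$. So we may assume that $f$ is Lipschitz.

Fix a point $x^0$, a one-dimensional subspace $L_0\ni x^0$, and $\gamma>\gamma(n-1,n-k)$. By (S) there is an affine function $a_0$ on $\mathbb R^n$ with $a_0\le f$ on $L_0$ and $a_0(x^0)=f(x^0)-1$. The function

$$g(z)=\inf_{v\in L_0}(f-a_0)(z+v),\qquad z\in L_0^\perp,$$

is Lipschitz and 1-convex, and $g(0)\ge0$.

By (S) there is a linear $\ell_0$ such that $g-g(0)-\ell_0+\eta|\cdot|$ is normalized for every $\eta>0$. So there are subspaces $E_\eta\subset L_0^\perp$ of dimension $n-k$ and linear functions $\ell_\eta$ with $g+\eta|\cdot|\ge\ell_\eta-\gamma$ on $E_\eta$. The norm of $\ell_\eta$ on $E_\eta$ is at most $\eta$ plus the Lipschitz constant of $g$. Letting $\eta\to0$ along a subsequence, we get $g\ge\ell-\gamma$ on a subspace $E$ of dimension $n-k$.

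Thus there is an affine function $a$ on $\mathbb R^n$ with $a\le f$ on $L=L_0+E$ and $a(x^0)=f(x^0)-1-\gamma$. Since $f-a$ is Lipschitz, $f\ge a-M\operatorname{dist}(\cdot,L)$ for some $M$.

We finish with the construction of [9, Theorem 3.1]. As $\dim L^\perp=k-1$, there are $m^1,\dots,m^k\in L^\perp$ whose convex hull contains the unit ball of $L^\perp$. The function $h=a-M\max_i\langle m^i,\cdot\rangle$ belongs to $\mathcal H_k$, satisfies $h\le f$, and has $h(x^0)=a(x^0)$. □

All $k$ pieces of this $h$ agree at $x^0$. So our upper estimates hold also for the smaller class $\mathcal H_k^0(x^0)$ of [9].

With a normalized $f$ we associate the number $\Lambda=\Delta_n^2+21$ and the convex body $K=\operatorname{conv}\{f\le\Lambda\}$, which contains $0$ in its interior. Let $p_K$ be the Minkowski gauge of $K$, and put

$$\|y\|=\max\{p_K(y),p_K(-y)\},\qquad p(y)=\inf\{t>0\mid f(y/t)\le21\}.$$

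**Proposition 2.2.** *The function $p$ is positively homogeneous, and*

$$p_K\le p\le\Lambda p_K,\qquad p(x+y)\le1.1\,(p(x)+p(y)), \tag{2.2}$$

$$f(y)\ge-1-22\,p(-y). \tag{2.3}$$

*If $p(-y)\le3p(y)$ on a subspace $E$, then $f\ge-67$ on $E$.*

*Proof.* Homogeneity and $p_K\le p$ are clear. For $y\ne0$ the infimum defining $p(y)$ is attained. By (2.1), $f\le\Lambda+\Delta_n\le2\Lambda$ on $K$. Hence $f\le3$ on $K/\Lambda$, which gives $p\le\Lambda p_K$.

Let $x,y\ne0$. The point $z=(x+y)/(p(x)+p(y))$ is a convex combination of $x/p(x)$ and $y/p(y)$. Therefore $f(z)\le22$ and $f(z/1.1)\le20+1$, which completes (2.2).

For $s=p(-y)>0$, write $0$ as a convex combination of $y$ and $-y/s$. This gives $0\le(f(y)+21s)/(1+s)+1$, which is (2.3).

For the last claim let $y\in E$. If $p(y)>1$, then $f(y)>21$. Otherwise $p(-y)\le3$, and (2.3) applies. □

**Proposition 2.3.** *Let $E$ be a subspace and $R\ge1$. Suppose that for all $m\ge R$ and all $v_1,\dots,v_m\in(K\cap E)-(K\cap E)$ there are signs with $\|\sum\pm v_i\|\le\sqrt{Rm}$. Then there is a linear function $\ell$ such that*

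$$f\ge\ell-\log_2(R\Lambda^2)-71\quad\text{on }E.$$

*Proof.* Let $\sum\lambda_iy_i=0$ be a convex combination in $E$, and put $\beta=\sum\lambda_if(y_i)$. By (S) it suffices to bound $\beta$ from below. We may assume $-\Delta_n\le\beta\le0$.

First we move the points into $K$. Put $t_i=\max\{1,p_K(y_i)\}$ and $Z=\sum\lambda_it_i$. By 1-convexity,

$$t_if(y_i/t_i)\le f(y_i)+t_i .$$

If $t_i>1$, then $y_i/t_i$ is a boundary point of $K$, so $f(y_i/t_i)\ge\Lambda$. In all cases it follows that $f(y_i)+\Delta_n\ge(\Lambda-1)(t_i-1)$. Summing gives $Z-1\le1/\Delta_n$. The points $y_i/t_i\in K\cap E$ with weights $\lambda_it_i/Z$ have barycenter $0$, and the weighted mean of $f$ over them is at most $\beta/Z+1\le\beta+2$.

Let $m_0$ be the least power of two with $m_0\ge R\Lambda^2$. Approximate the weights by dyadic rationals. This gives a list of $2^j\ge m_0$ points of $K\cap E$ whose average has norm at most $1/\Lambda$ and over which the mean of $f$ is at most $\beta+3$.

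Next we shorten the list. If it has $2m$ points with $m\ge m_0$, pair them and apply the hypothesis to the $m$ differences. The signs split the list into two halves, and the average of either half differs from the old average by at most $\frac12\sqrt{R/m}$. Keep the half with the smaller mean of $f$.

Repeat this until $m_0$ points remain. Their average $\bar y$ satisfies

$$\|\bar y\|\le\frac1\Lambda+\frac12\sum_{i\ge0}\sqrt{\frac{R}{2^im_0}}\le\frac3\Lambda .$$

Hence $p(-\bar y)\le3$. By (2.3) and (2.1), $-67\le f(\bar y)\le\beta+3+\log_2m_0$. Since $m_0<2R\Lambda^2$, this is the required bound. □

## 3 The Stability Constant of $\mathcal H_k$-convexity

**Theorem 3.1.** *For $n\ge3$ and $1\le k\le n$,*

$$\log_2\max\Big\{\frac nk,\frac{n+1-k}{\sqrt n}\Big\}-C\ln\ln n\ \le\ \kappa(n,k)\ \le\ \frac12\log_2\frac{n(n+1-k)}{k}+C\ln\ln n .$$

*In particular, $\kappa(n,k)=\frac12\log_2n+O(\ln\ln n)$ uniformly for $n/\ln n\le k\le n-n/\ln n$.*

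The upper estimate uses three known results. Let $G$ be a standard Gaussian vector in $\mathbb R^n$, let $G_F$ be one in a subspace $F$, and put $w(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$.

**(T1)** (Banaszczyk [3].) If a convex body $V$ has standard Gaussian measure at least $1/2$ and $|v_i|\le1$ for all $i$, then $\sum\pm v_i\in5V$ for some signs.

**(T2)** (The low $M^*$-estimate [21, Theorem 9.4.2].) For a bounded set $T$ and a uniformly random subspace $F$ of codimension $j\ge1$, $\mathbb E\operatorname{diam}(T\cap F)\le Cw(T)/\sqrt j$.

**(T3)** (The $MM^*$-estimate of Bizeul and Klartag [5].) Every convex body in $\mathbb R^n$, $n\ge3$, has an invertible affine image $T$, with $0$ in its interior, such that $w(T)\,w(T^\circ)\le Cn(\ln n)^C$.

*Proof of Theorem 3.1.* Since $0\le\kappa(n,k)\le\Delta_n+1$, we may assume that $n$ is large.

*Upper estimate.* Let $f$ be normalized on $\mathbb R^n$ and let $1\le d\le n-2$. Apply (T3) to the polar body $K^\circ$. After a linear change of variables the image has the form $T=K^\circ-z$. The gauge of $K'=T^\circ$ is $p_K(y)-\langle z,y\rangle$, so $K'$ and $K$ coincide on $z^\perp$.

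Let $F$ be a random subspace of dimension $d+1$. The direction of $G_F$ is uniformly distributed and independent of its length. By this, (T2) and Markov's inequality, some $F$ satisfies both

$$\operatorname{diam}(K'\cap F)\le\frac{Cw(K')}{\sqrt{n-d-1}},\qquad \mathbb E\,p_{K'}(G_F)\le C\sqrt{\frac{d+1}{n}}\;w(T).$$

Choose a $d$-dimensional subspace $E\subset F\cap z^\perp$. Put $\rho=\operatorname{diam}(K\cap E)$ and $\sigma=\mathbb E\|G_E\|$. By symmetry and Jensen's inequality, $\sigma\le2\,\mathbb E\,p_{K'}(G_F)$.

The set $\{y\in E\mid\|y\|\le2\sigma\}$ has Gaussian measure at least $1/2$ in $E$. By (T1), any vectors $v_i\in(K\cap E)-(K\cap E)$ admit signs with

$$\Big\|\sum\pm v_i\Big\|\le10\rho\sigma\le R:=C(\ln n)^C\sqrt{\frac{n(d+1)}{n-d-1}} .$$

As $R\le\sqrt{Rm}$ for $m\ge R$, Proposition 2.3 gives

$$\gamma(n,d)\le\frac12\log_2\frac{n(d+1)}{n-d-1}+C\ln\ln n .$$

Proposition 2.1 now yields the upper estimate for $3\le k\le n-1$. For $k\in\{1,2,n\}$ it follows from $\kappa(n,k)\le\Delta_{n-k}+1$.

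*Lower estimate.* The case $k=n$ is trivial, so let $d=n-k\ge1$. Given vectors $v_1,\dots,v_N$, put

$$D=\{y\mid\langle v_j,y\rangle\ge-1\text{ for all }j\},\qquad \mu(y)=\max\{1,\ 1+\langle v_1,y\rangle,\dots,1+\langle v_N,y\rangle\}.$$

Define $f=-\log_2\mu$ on $D$ and $f=+\infty$ elsewhere. This function is proper and lsc, and $f(0)=0$. The affine functions defining $\mu$ are nonnegative on $D$. So for $x,y\in D$,

$$\mu(\lambda x+(1-\lambda)y)\ge\max\{\lambda\mu(x),(1-\lambda)\mu(y)\}\ge\lambda^\lambda(1-\lambda)^{1-\lambda}\mu(x)^\lambda\mu(y)^{1-\lambda}.$$

Since $\lambda^\lambda(1-\lambda)^{1-\lambda}\ge1/2$, the function $f$ is 1-convex. Every $h\in\mathcal H_k$ is constant on some $d$-dimensional subspace. Comparing $f$ with its minorants at $0$, we obtain

$$\kappa(n,k)\ge\inf_{\dim E=d}\ \sup_{y\in D\cap E}\log_2\mu(y). \tag{3.1}$$

First take $n+1$ vectors that span $\mathbb R^n$ and sum to zero. The numbers $1+\langle v_j,y\rangle$ sum to $n+1$, and at a vertex of $D\cap E$ at most $k+1$ of them are nonzero. Hence $\kappa(n,k)\ge\log_2\frac{n+1}{k+1}$.

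Next take $N=n^3$ independent uniform unit vectors, and put $t=4\sqrt{(\ln n)/n}$. Fix an orthogonal projection $P$ of rank $d$. Call an index $j$ *bad* if one of the following holds:

1. $|Pv_j|^2<c_0d/n$;
2. $|\langle Pv_j,v_i\rangle|>t$ for some $i<j$;
3. $|\langle Pv_j,v_i\rangle|>t$ for some $i>j$.

The variable $|Pv_j|^2$ has the law of $|PG|^2/|G|^2$. So for a small absolute constant $c_0$ the first event has probability at most $2^{-6}$. Conditionally on the earlier vectors, the second has probability at most $2Ne^{-nt^2/2}\le2^{-6}$. The same holds for the third, conditionally on the later vectors.

For each of the three types, the probability that at least $N/3$ indices are bad is therefore at most $2^N2^{-2N}$. Thus with probability at least $1-3\cdot2^{-N}$ some index is not bad.

The projections of rank $d$ have an $n^{-2}$-net in the operator norm with at most $(3n^2)^{n^2}$ elements. For large $n$ we can fix the vectors so that every element of the net has an index that is not bad. For every projection $P$ of rank $d$ there is then an index $j$ with

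$$\langle Pv_j,v_j\rangle\ge\frac{c_0d}{2n},\qquad|\langle Pv_j,v_i\rangle|\le2t\quad(i\ne j).$$

The point $y=Pv_j/(2t)$ lies in $D$ and in the range of $P$, and $\mu(y)\ge cd/\sqrt{n\ln n}$. Together with (3.1) this completes the proof. □

## 4 $\mathcal H_k$-convexity and Almost Symmetric Sections

For $k$ close to $n$, the upper estimate of Theorem 3.1 is about $\frac12\log_2(n+1-k)$. We now improve it by constructing subspaces adapted to $f$. In the first three statements $n$ exceeds a suitable absolute constant, $\theta=\lfloor\sqrt n\rfloor$, and $\epsilon_i$ are independent uniform signs.

Given a norm, vectors $x_1,\dots,x_\theta$ and a set $F$ of indices, put

$$U(F)=\max_{|a|_\infty\le1}\Big\|\sum_{i\in F}a_ix_i\Big\|,\qquad A(F)=\mathbb E\,\Big\|\sum_{i\in F}\epsilon_ix_i\Big\|.$$

Both quantities increase with $F$. Moreover, $U(F)=\max_{\phi\in B^*}\sum_{i\in F}|\phi(x_i)|$, where $B^*$ is the dual unit ball.

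**Proposition 4.1.** *For every norm on $\mathbb R^n$ there are vectors $x_1,\dots,x_\theta$ of norm one such that $U(F)\le C(\ln n)^2A(F)$ for every $F\subset\{1,\dots,\theta\}$.*

*Proof.* By John's theorem there is a finitely supported random vector $\xi$ with $\|\xi\|=1$ and $\mathbb E\,\psi(\xi)^2\le1/n$ for all $\psi\in B^*$. Let the $x_i$ be independent copies of $\xi$.

Let $t$ range over the powers of two in $[1/(2\theta),1]$. For each nonempty set $S$ of indices choose $\psi_{t,S}\in B^*$, depending only on $t$ and $(x_i)_{i\in S}$, such that $|\psi_{t,S}(x_i)|\ge t$ for all $i\in S$. Put $\psi_{t,S}=0$ if no such functional exists or if $S$ is empty.

Condition on $(x_i)_{i\in S}$. The variables $Z_i=\min\{|\psi_{t,S}(x_i)|/t,1\}$, $i\notin S$, are independent, and their means sum to at most $1/t$. Hence $\mathbb E\exp(\sum Z_i)\le e^{2/t}$, and

$$\mathbb P\Big(\sum_{i\notin S}Z_i>\frac2t+2\,\#S\,\ln n\Big)\le n^{-2\#S}.$$

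These probabilities, summed over all $t$ and all nonempty $S$, total less than one. So we can fix the vectors in such a way that

$$\sum_{i=1}^\theta\min\{|\psi_{t,S}(x_i)|,t\}\le2+3t\,\#S\,\ln n\qquad\text{for all }t,S. \tag{4.1}$$

Now fix a nonempty $F$, a functional $\phi\in B^*$ and a level $t$. Put $F_t=\{i\in F\mid|\phi(x_i)|\ge t\}$ and $h_i(\psi)=\min\{|\psi(x_i)|,t\}$. Let $S\subset F_t$ be a random subset whose indicators $\delta_i$ are independent with mean $\delta=1/(6\ln n)$.

The functional $\phi$ shows that $\psi_{t,S}$ could be chosen as required, so $h_i(\psi_{t,S})=t$ for $i\in S$. By (4.1),

$$\sum_{i\in F_t}(\delta_i-\delta)\,h_i(\psi_{t,S})\ge\tfrac12t\,\#S-2\delta .$$

Take expectations. Symmetrization and the contraction principle [14, Section 4.2] give

$$\tfrac12\delta t\,\#F_t-2\delta\ \le\ 2\,\mathbb E\sup_{\psi\in B^*}\sum_{i\in F_t}\epsilon_i\delta_ih_i(\psi)\ \le\ 2\,\mathbb E\sup_{\psi\in B^*}\sum_{i\in F_t}\epsilon_i\psi(x_i)\ \le\ 2A(F).$$

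The contraction principle applies because the maps $u\mapsto\delta_i\min\{|u|,t\}$ are 1-Lipschitz and vanish at $0$. Since $A(F)\ge1$, we get $t\,\#F_t\le C(\ln n)A(F)$. Finally,

$$\sum_{i\in F}|\phi(x_i)|\le1+2\sum_tt\,\#F_t ,$$

and there are at most $C\ln n$ levels $t$. □

In the next two statements, $K$ is any convex body with $0$ in its interior and $\|y\|=\max\{p_K(y),p_K(-y)\}$. The function $p$ is any positively homogeneous function satisfying (2.2) with $\Lambda\le(\ln n)^3$. The choice $p=p_K$ is allowed. Put

$$d=\lceil n^{1/11}\rceil,\qquad r=\lfloor n^{1/10}\rfloor,\qquad W=(\ln n)^6 .$$

**Proposition 4.2.** *At least one of the following holds.*

(a) *There is a $d$-dimensional subspace on which $p(-y)\le3p(y)$.*

(b) *There are $u_1,\dots,u_r$ with $\|u_j\|\ge1$ and $\|\sum a_ju_j\|\le W|a|_\infty$ for all $a\in\mathbb R^r$.*

*Proof.* Take the vectors of Proposition 4.1, and let $s=\lceil n^{3/10}\rceil$. Choose disjoint $s$-element sets $F_1,\dots,F_{\lfloor\theta/s\rfloor}$ successively, each maximizing $U$ among the $s$-element sets of unused indices.

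The values $U(F_j)$ are nonincreasing and lie in $[1,s]$. Since $\frac1{11}+\frac1{10}<\frac15$, some $dr$ consecutive values lie in one interval $[\omega,2\omega)$ with $\omega\ge1$. Let $I$ be the union of the corresponding sets. By the maximal choice,

$$U(S)\le2\omega\qquad\text{for all }S\subset I\text{ with }\#S\le s. \tag{4.2}$$

Divide these sets into $d$ groups of $r$ sets, with unions $H_1,\dots,H_d$. Suppose that $U(H_j)\le W\omega$ for some $j$. For each set of that group take a combination attaining $U$, and divide it by $\omega$. The resulting vectors satisfy (b).

Otherwise Proposition 4.1 gives $A(H_j)\ge c\omega(\ln n)^4$ for all $j$. For $a\in\mathbb R^d$ and $\epsilon\in\{-1,1\}^I$ put

$$y_a(\epsilon)=\sum_{j=1}^da_j\sum_{i\in H_j}\epsilon_ix_i .$$

Let $|a|_\infty=1$. By Jensen's inequality, $\mathbb E\|y_a\|\ge c\omega(\ln n)^4$. By the inequalities of Kahane and Paley–Zygmund, $\|y_a\|\ge\frac12\mathbb E\|y_a\|$ with probability at least $c$. Let $M_a$ be a median of $p(y_a)$. By symmetry it is also a median of $p(-y_a)$. So for large $n$ each of the events

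$$\{\|y_a\|\ge29\Lambda\omega\},\qquad\{p(y_a)\ge M_a\},\qquad\{p(-y_a)\le M_a\} \tag{4.3}$$

has probability at least $c$.

By the bounded differences inequality, the Hamming distance from $\epsilon$ to such an event exceeds $s$ with probability at most $Ce^{-s^2/(2\theta)}\le C\exp(-n^{1/10}/2)$. There are at most $(2\theta+1)^d$ points $a\in\theta^{-1}\mathbb Z^d$ with $|a|_\infty=1$. Hence we can fix one $\epsilon$ within distance $s$ of all three events, for all these $a$.

Let $|b|_\infty=1$ and $y=y_b(\epsilon)$, and let $a$ be a nearest grid point to $b$. Replacing $b$ by $a$ moves $y$ by at most $1\le\omega$ in norm. By (4.2), changing at most $s$ signs moves it by at most a further $4\omega$. Now (4.3) and (2.2) give

$$\|y\|\ge24\Lambda\omega,\qquad M_a\le1.1\,(p(y)+5\Lambda\omega),\qquad p(-y)\le1.1\,(M_a+5\Lambda\omega).$$

The first inequality shows that $b\mapsto y_b(\epsilon)$ is injective. Put $Q=\max\{p(y),p(-y)\}\ge\|y\|$. Then

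$$Q\le1.21\,p(y)+12\Lambda\omega\le1.21\,p(y)+Q/2 .$$

So (a) holds on the range of this map. □

**Theorem 4.3.** *Let $n$ be large, and let $K$ and $p$ be as above.*

(i) *There is a subspace of dimension at least $n^{c/\ln\ln n}$ on which $p(-y)\le3p(y)$.*

(ii) *There is a subspace of dimension $d=\lceil n^{1/11}\rceil$ on which either $p(-y)\le3p(y)$ for all $y$, or, in suitable coordinates,*

$$\tfrac12|y|_\infty\le p_K(y)\le\|y\|\le W|y|_\infty\quad\text{for all }y. \tag{4.4}$$

*Proof.* We may assume alternative (b) of Proposition 4.2.

(i) Put $q(y)=\max\{p(y),p(-y)\}$. Then $q(u_j)\ge1$ and $q(\sum a_ju_j)\le\Lambda W|a|_\infty$. Let $J$ be the least integer with $1.1^J>\Lambda W$, so that $J\le C\ln\ln n$. Let $m$ be the largest even integer with $m^J\le r$.

Start with $m^J$ of the vectors $u_j$. At stage $i$ we shall have $m^{J-i}$ vectors with $q\ge1.1^i$, which are disjointly supported combinations of the $u_j$ with coefficients in $[-1,1]$. Divide them into groups of size $m$. If every group has a combination with coefficients in $[-1,1]$ and $q\ge1.1^{i+1}$, these combinations form stage $i+1$.

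Stage $J$ cannot be reached, because $1.1^J>\Lambda W$. So some group has no such combination. After scaling and changing signs, it consists of vectors $z_1,\dots,z_m$ with

$$p(z_j)\ge1,\qquad q\Big(\sum a_jz_j\Big)\le1.1\,|a|_\infty .$$

Let $y=\sum_{j\le m/2}a_j(z_{2j-1}-z_{2j})$ with $|a|_\infty=1$. Some $z_l$ occurs in $y$ with coefficient $+1$. Write $y=z_l+v$. Then

$$2\le p(2z_l)\le1.1\,\big(p(y)+p(z_l-v)\big)\le1.1\,p(y)+1.21 .$$

Hence $p(y)\ge0.7$, while $p(-y)\le1.1$. The differences $z_{2j-1}-z_{2j}$ therefore span the required subspace, of dimension $m/2\ge n^{c/\ln\ln n}$.

(ii) Changing signs, assume $p_K(u_j)\ge1$. Choose linear functions $\phi_j\le p_K$ with $\phi_j(u_j)\ge1$. Then $\sum_l|\phi_j(u_l)|\le W$.

Select each index independently with probability $1/(4W)$. By Markov's inequality, given that $j$ is selected, the sum of $|\phi_j(u_l)|$ over the other selected $l$ is at most $1/2$ with probability at least $1/2$. Since $r/(8W)\ge2d$, we obtain after relabelling

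$$\sum_{l\le2d,\ l\ne j}|\phi_j(u_l)|\le\tfrac12\qquad(j\le2d).$$

Let $y=\sum_{j\le d}a_j(u_{2j-1}-u_{2j})$ with $|a|_\infty=1$. Some $u_l$ has coefficient $+1$, so $p_K(y)\ge\phi_l(y)\ge1/2$. Also $\|y\|\le W$. This is (4.4). □

**Theorem 4.4.** *Let $n\ge3$ and $1\le k\le n$.*

(i) *If $n-k\le n^{c/\ln\ln n}$, then $\kappa(n,k)\le68$.*

(ii) *If $n-k\le n^{1/11}$, then $\kappa(n,k)\le C\ln\ln n$.*

*Proof.* Let $f$ be normalized on $\mathbb R^n$ with $n$ large. The objects $K$, $p$, $\Lambda$ of Section 2 satisfy the assumptions of Theorem 4.3. Part (i) of that theorem and Proposition 2.2 give $\gamma(n,j)\le67$ for $j\le n^{c/\ln\ln n}$.

Let $E$ be the subspace from part (ii). In the first alternative, $f\ge-67$ on $E$. In the second, all vectors of $(K\cap E)-(K\cap E)$ satisfy $|v|_\infty\le4$. For any $m$ such vectors, Hoeffding's inequality gives

$$\mathbb E\,\Big\|\sum\epsilon_iv_i\Big\|\le4W\sqrt{2m\ln(2d)} .$$

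So Proposition 2.3 applies with $R=32W^2\ln(2d)$. Thus $\gamma(n,\lceil n^{1/11}\rceil)\le C\ln\ln n$.

Use these bounds in dimension $n-1$, noting that $\lceil(n-1)^{1/11}\rceil\ge\lfloor n^{1/11}\rfloor$. Proposition 2.1 then proves both claims for large $n$. For the finitely many remaining $n$, increase $C$, and decrease $c$ so that the hypothesis of (i) forces $n-k\le1$. In that case $\kappa(n,k)\le2$. □

## 5 Comments

By Proposition 3.2 and the proof of Theorem 4.6 in [9], an lsc function with bounded domain is $\mathcal H_k$-convex at $x^0$ if it satisfies Jensen's inequality there for combinations of $n+2-k$ points. Any subspace of dimension $n+1-k$ through $x^0$ serves for this. In view of Theorem 3.1, one might expect a good subspace to require far fewer points. The next result shows that not even one point can be saved. Its set version also shows that the separation theorem of Bárány and Karasev [4] is sharp.

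**Proposition 5.1.** *Let $d=n+1-k$. There is an lsc function on $\mathbb R^n$ with compact domain that satisfies Jensen's inequality at $0$ for all combinations of $d$ points, but has $\operatorname{co}_kf(0)<f(0)$.*

*Proof.* We construct a compact set $X\subset S^{n-1}$ such that $0\in\operatorname{conv}(X\cap E)$ for every $d$-dimensional subspace $E$, while no $d$ points of $X$ have $0$ in their convex hull. Given $X$, put $f(0)=0$, $f=-1$ on $X$, and $f=+\infty$ elsewhere. Every $h\in\mathcal H_k$ is affine on some $d$-dimensional subspace, so $h\le f$ implies $h(0)\le-1$.

Consider the compact space of pairs $(E,e)$, where $\dim E=d$ and $e\in E$ is a unit vector. Say that an open set $O\subset S^{n-1}$ *catches* $(E,e)$ if $\langle x,e\rangle>0$ for some $x\in O\cap E$. This is an open condition on the pair.

For any $d$ subspaces of dimension $d$, some linear map $\mathbb R^n\to\mathbb R^d$ is bijective on all of them. By the Lebesgue number lemma, the Grassmannian therefore has a finite cover by compact sets $\mathcal E_j$ with the following property. For each set $J$ of at most $d$ indices, one linear map $\pi_J:\mathbb R^n\to\mathbb R^d$ is bijective on every member of $\bigcup_{j\in J}\mathcal E_j$. Fix also a dense sequence $(z_l)$ in $S^{d-1}$, no $d$ terms of which have $0$ in their convex hull.

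Start with $O_j=S^{n-1}$. We treat the sets $J$ in turn, keeping the property that $O_j$ catches all pairs with $E\in\mathcal E_j$. Put $\tau(x)=\pi_Jx/|\pi_Jx|$ wherever $\pi_Jx\ne0$. For $j\in J$, each such pair is caught by a point $x\in O_j$ with $\tau(x)=z_l$ for some $l$. For fixed $l$ this is an open condition, so finitely many $z_l$ suffice. Choose an open neighbourhood $V$ of these points, no $d$ points of which have $0$ in their convex hull. Replace $O_j$ by $O_j\cap\tau^{-1}(V)$ for $j\in J$.

At the end, $O=\bigcup O_j$ catches all pairs, and no $d$ of its points have $0$ in their convex hull. By compactness, some open set with closure $X\subset O$ still catches all pairs. Then $X\cap E$ lies in no closed half-space of $E$ bounded by a hyperplane through $0$. Hence $0\in\operatorname{conv}(X\cap E)$. □

The recent result (T3) is used only for the upper estimate of Theorem 3.1. When $k\ge\delta n$ with $\delta>0$ fixed, classical results from [15] and [16] can replace it, with constants depending on $\delta$. Take for $z$ the Santaló point of $K^\circ$, so that $K'$ has barycenter $0$. By [15], $K_1=K'\cap(-K')$ has volume at least $2^{-n}\operatorname{vol}K'$, so $6^n$ translates of $K_1$ cover $K'$. Choose a position with $w(K_1)w(K_1^\circ)\le Cn\ln n$. By Sudakov's inequality, $C^n$ balls of radius $w(K_1)/\sqrt n$ cover $K'$. The volume ratio theorem then gives a section with $\rho\le C(\delta)w(K_1)/\sqrt n$, while $\sigma\le w(K_1^\circ)$.

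We have not determined $\kappa(n,k)$ for all $k$. For $k\approx n^\beta$ with $0<\beta<1$, Theorem 3.1 places $\kappa(n,k)/\log_2n$ asymptotically between $\max\{1-\beta,\frac12\}$ and $1-\beta/2$. For $n-k\approx n^\alpha$, this ratio tends to $0$ when $\alpha\le1/11$ and stays bounded away from $0$ when $\alpha>1/2$. The critical exponent is open. So is the question whether $\kappa(n,k)$ stays bounded for $n-k\le n^c$ with some fixed $c>0$.
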